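# Score Maximization for Cyclic Causal Models with Unknown Soft Interventions: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized likelihood is a standard tool for learning a causal graph from experiments whose targets are unknown. The main theorem of Turkoglu, Sethuraman and Fekri (2026) asserts that, even with cycles, exact maximization recovers the targets and the interventional Markov equivalence class. We show that this statement is false, so it cannot be proved at full strength: a three-node model satisfies all its assumptions, yet the conclusion fails for every maximizer and all positive penalty weights. We then give a short proof of a corrected theorem under the same assumptions. If the penalty counts the edges of an acyclification, every maximizer has the true augmented Markov equivalence class and the true targets up to strongly connected components. For acyclic graphs this is the original statement. We also obtain exact recovery with the original score for contractive cyclic models with one noise intervention on each node.

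## 1. Introduction

Experiments reveal causal structure that observation alone leaves open. In applications such as gene regulation, however, the system may contain feedback, and the variables affected by an experiment may be unknown.

Score-based methods treat the graph and the targets as unknowns of a single optimization problem. Turkoglu et al. (2026) take this route in their method SCOUT. Their Theorem 3.1 states that the population score is maximized only by the true targets and by graphs equivalent to the true one.

Cycles create an obstacle. Conditional independences encoded by a graph cannot tell an intervention on one node of a cycle from an intervention on the whole cycle. A penalty on edges and targets does tell them apart, and it can prefer the wrong one. Removing this mismatch gives a true theorem with a short proof.

### 1.1 Related Works

**Cyclic graphs.** Forré and Mooij (2017) introduced σ-separation and acyclification, building on Spirtes (1995). We use the formulation of Mooij and Claassen (2020). Park and Raskutti (2016) measure sparsity by counting real and virtual adjacencies under d-separation, and our penalty is the σ-separation analogue. The cyclic graph in our first example is their illustration of a virtual adjacency. Ghassami et al. (2020) study when cyclic and acyclic Gaussian models generate the same distributions.

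**Soft interventions.** We encode experiments by the context variables of Mooij et al. (2020). Rothenhäusler et al. (2015) identify linear cyclic models from unknown shifts. Theorem 3.3 compares densities across experiments, a familiar device in causal representation learning (e.g., von Kügelgen et al., 2023).

**Unknown targets.** The closest earlier result is Theorem 2 of Brouillard et al. (2020), for directed acyclic graphs (DAGs). Its proof excludes wrong targets and wrong graphs in separate stages. Turkoglu et al. adapt this scheme, importing the general Markov theorem of Bongers et al. (2021) and a divergence lemma of Sethuraman and Fekri (2025). Our counting step is instead the sparsest-permutation argument of Raskutti and Uhler (2018), which Squires et al. (2020) extended to unknown targets. The link between divergence and conditional mutual information is classical (see Cowell, 2001).

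### 1.2 Contribution

- We disprove the theorem as stated, and show that no estimator can recover the exact targets under its assumptions (Theorem 4.1).
- We prove a corrected theorem with an explicit range of penalty weights (Theorem 3.1). The proof uses one ordering, one divergence inequality and one edge count, which treats edges and targets together. It needs no global Markov theorem and no imported divergence lemma.
- We give conditions under which the original score yields the original conclusion (Corollary 3.2(a) and Theorem 3.3).

### 1.3 Organization

Section 2 fixes the model. Section 3 states the original claim and our positive results, Section 4 gives the counterexamples, and Section 5 concludes. The appendices contain complete proofs of the positive results.

## 2. Problem Setup

### 2.1 Structural Equations for Cyclic Causal Graphs

Let $G$ be a directed graph on $V=\{1,\dots,d\}$ without self-loops. We consider equations

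$$X_i=f_i(X_{\mathrm{pa}_G(i)})+\epsilon_i,\qquad i\in V,$$

with continuous mechanisms and independent noise variables. Write $\mathrm{sc}_G(i)$ for the strongly connected component of $i$, and $\mathrm{sc}_G(A)=\bigcup_{i\in A}\mathrm{sc}_G(i)$.

### 2.2 Modeling Interventions

A target family is a list $\mathcal I=(I_0,\dots,I_K)$ of subsets of $V$. As in the appendix of Turkoglu et al., $I_0=\emptyset$. Experiment $k$ may replace the mechanism and the noise law of each node in $I_k$, without adding parents. Let $f^{(k)}$ be the resulting vector of mechanisms. The *forward map* $T_k=\mathrm{id}-f^{(k)}$ sends $X$ to the noise, so that

$$q^{(k)}(x)=|\det J_{T_k}(x)|\prod_{i\in V}\rho_i^{(k)}\big(x_i-f_i^{(k)}(x)\big),\tag{1}$$

where $\rho_i^{(k)}$ are the noise densities. A *model class* assigns to each pair $(G,\mathcal I)$ a family of such models, indexed by $\theta$. The data have densities $p^{(k)}$ and come from a true pair $(G^*,\mathcal I^*)$.

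Choose an experiment uniformly at random, and let $C_k$ indicate that it is experiment $k$, for $1\le k\le K$. The law of $Z=(C,X)$ is denoted by $P$ for the data and by $Q_\theta$ for a model. The *augmented graph* $G^{\mathcal I}$ has the *system nodes* $V$ and parentless *context nodes* $C_k$, with $C_k\to i$ for $i\in I_k$.

The assumptions of Turkoglu et al. are the following.

- **(A1) Solvability.** The forward maps are bijective.
- **(A2) Capacity.** Some model on $(G^*,\mathcal I^*)$ has $Q_\theta=P$.
- **(A3) Faithfulness.** Every conditional independence of $P$ is a σ-separation of $(G^*)^{\mathcal I^*}$ (see Appendix B.1).
- **(A4) Positivity.** The model densities are strictly positive.
- **(A5) Finite entropy.** The number $c=\sum_k\mathbb E_{p^{(k)}}\log p^{(k)}$ is finite.

Two graphs are *Markov equivalent* if they have the same σ-separations. We call $G_1,G_2$ *$\mathcal I$-Markov equivalent* if $G_1^{\mathcal I},G_2^{\mathcal I}$ are Markov equivalent. Turkoglu et al. first define this relation by equality of the sets of distributions that the equations can generate. Their proof and their Appendix B.4 then identify it with the graphical relation. We use the graphical one, and our counterexamples cover both.

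## 3. Identification by Score Maximization

### 3.1 The Score Function

Let $|G|$ be the number of edges and $|\mathcal I|=\sum_k|I_k|$. The original score is

$$\mathcal S(G,\mathcal I)=\sup_\theta\sum_{k}\mathbb E_{p^{(k)}}\log q^{(k)}_\theta-\lambda_G|G|-\lambda_I|\mathcal I|.$$

By (A5), its likelihood term equals $c-\Delta(G,\mathcal I)$, where

$$\Delta(G,\mathcal I)=\inf_\theta\sum_k \mathrm{KL}\big(p^{(k)}\|q^{(k)}_\theta\big)=(K+1)\inf_\theta \mathrm{KL}(P\|Q_\theta)\ge0.$$

By (A2), $\Delta(G^*,\mathcal I^*)=0$.

**Claim** (Turkoglu et al., 2026, Theorem 3.1). *Under (A1)–(A5), there are $\lambda_G,\lambda_I>0$ for which any maximizer $(\hat G,\hat{\mathcal I})$ of $\mathcal S$ has $\hat{\mathcal I}=\mathcal I^*$, with $\hat G$ being $\mathcal I^*$-Markov equivalent to $G^*$.*

Section 4 refutes the Claim.

### 3.2 Penalizing the Acyclification

Order the nodes of $G^{\mathcal I}$ as follows. Put the context nodes first, then list the components of $G$ one after another in a topological order. Define a DAG $D(G,\mathcal I)$ by drawing $u\to v$ whenever

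- $v$ is a system node and $u$ precedes $v$, and
- $u$ belongs to $\mathrm{sc}_G(v)$, or is a parent in $G^{\mathcal I}$ of a node of $\mathrm{sc}_G(v)$.

The skeleton of this *acyclification* does not depend on the chosen order. The neighbors of $C_k$ are exactly the nodes of $\mathrm{sc}_G(I_k)$. Let $a(G)$ count the edges between system nodes, and set

$$\mathrm{pen}(G,\mathcal I)=\lambda_G\,a(G)+\lambda_I\sum_k|\mathrm{sc}_G(I_k)|,\qquad \bar{\mathcal S}=c-\Delta-\mathrm{pen}.$$

When $G$ is acyclic, $\bar{\mathcal S}(G,\mathcal I)=\mathcal S(G,\mathcal I)$.

Write $\mathrm{MI}(u;v\mid W)$ for the conditional mutual information of $Z_u$ and $Z_v$ given $Z_W$ under $P$, where $u\ne v$ and $u,v\notin W$. Let $\gamma>0$ be $K+1$ times the least nonzero value among these finitely many quantities, with $\gamma=\infty$ if there is none.

**Theorem 3.1.** *Assume (A1)–(A5), and let $\lambda_G,\lambda_I>0$ satisfy $\mathrm{pen}(G^*,\mathcal I^*)<\gamma$. For every maximizer $(\hat G,\hat{\mathcal I})$ of $\bar{\mathcal S}$, the graphs $\hat G^{\hat{\mathcal I}}$ and $(G^*)^{\mathcal I^*}$ are Markov equivalent, and*

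$$\mathrm{sc}_{\hat G}(\hat I_k)=\mathrm{sc}_{G^*}(I_k^*)\quad\text{for all }k.$$

*If $\mathcal J$ denotes this common family, then $\hat G$ is $\mathcal J$-Markov equivalent to $G^*$.*

*Proof (Sketch).* Each missing edge of a candidate's acyclification imposes a conditional independence. If $P$ violates it, the candidate loses at least $\gamma$ in likelihood. Faithfulness therefore forces a maximizer to keep every true adjacency, and the penalty forbids any others. The same independences determine the unshielded colliders. The full proof is in Appendix B.3. ∎

### 3.3 Recovery with the Original Score

**Corollary 3.2.** *Assume (A1)–(A5), and let $\lambda_G,\lambda_I>0$ satisfy $\lambda_G|G^*|+\lambda_I|\mathcal I^*|<\gamma$. Let $(\hat G,\hat{\mathcal I})$ maximize $\mathcal S$ over any set of pairs containing the true one.*

*(a) If $G^*$ and $\hat G$ are acyclic, then $\hat{\mathcal I}=\mathcal I^*$ and $\hat G$ is $\mathcal I^*$-Markov equivalent to $G^*$.*

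*(b) If $P$ is also faithful to $\hat G^{\hat{\mathcal I}}$, the conclusions of Theorem 3.1 hold.*

A target inside a cycle can be located if we use contractivity in place of faithfulness. The next result covers single-node shift and scale interventions. Its restriction to noise interventions applies to the candidates as well as to the truth.

**Theorem 3.3.** *Assume (A1), (A2), (A4) and (A5). Suppose that:*

1. *throughout the model class, interventions change only noise laws, and all mechanisms are $L$-Lipschitz for a fixed $L<1$;*
2. *for each $k\ge1$, we have $|I_k^*|=1$ and $p^{(k)}\ne p^{(0)}$;*
3. *each true mechanism $f_i^*$ depends on every parent of $i$.*

*If $\lambda_G,\lambda_I>0$ are small enough and $\lambda_G|G^*|<\lambda_I$, then every maximizer of $\mathcal S$ has $\hat{\mathcal I}=\mathcal I^*$. If every node is the target of some experiment, then also $\hat G=G^*$.*

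## 4. Counterexamples

### 4.1 Two Models for the Same Data

Take $d=3$ and $K=1$. Write $C=C_1$ and identify a target family with its set $I_1$. Let

$$p^{(0)}=N(0,\Sigma),\qquad p^{(1)}=N(m,\Sigma),\qquad \Sigma=\frac47\begin{pmatrix}3&2&2\\2&3&2\\2&2&3\end{pmatrix}.$$

The true graph $G^*$ is the complete DAG with equations

$$X_1=\epsilon_1,\qquad X_2=\tfrac23X_1+\epsilon_2,\qquad X_3=\tfrac25(X_1+X_2)+\epsilon_3,$$

and centered Gaussian noise of variances $\frac{12}7,\frac{20}{21},\frac45$. The competitor $H$ is the three-cycle

$$X_1=\tfrac12X_2+\epsilon_1,\qquad X_2=\tfrac12X_3+\epsilon_2,\qquad X_3=\tfrac12X_1+\epsilon_3,$$

with standard Gaussian noise. Both precision matrices have diagonal entries $\frac54$ and off-diagonal entries $-\frac12$, so both equal $\Sigma^{-1}$.

Substituting $m$ into the equations gives the noise shifts that produce $p^{(1)}$.

| Example | $m$ | Shift in $G^*$ | True targets $I^*$ | Shift in $H$ | Targets $I^H$ |
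|---|---|---|---|---|---|
| A | $(4,1,2)$ | $(4,-\frac53,0)$ | $\{1,2\}$ | $(\frac72,0,0)$ | $\{1\}$ |
| B | $(6,5,3)$ | $(6,1,-\frac75)$ | $\{1,2,3\}$ | $(\frac72,\frac72,0)$ | $\{1,2\}$ |

The coefficient matrix of $G^*$ has Frobenius norm $\sqrt{172/225}<0.9$, and that of $H$ has operator norm $\frac12$. Both models thus meet the Lipschitz bound $0.9$ used in SCOUT.

Fix any model class that satisfies (A1) and (A4) and contains these models. One example is the class of linear Gaussian models of norm at most $0.9$ with shift interventions. Affine maps are special cases of both neural networks and rational-quadratic splines, and such models occur in the experiments of Turkoglu et al. (Appendix C.2).

### 4.2 Failure of the Claim

**Theorem 4.1.** *Both examples satisfy (A1)–(A5). Under either definition of interventional equivalence:*

*(a) In both examples, for all $\lambda_G,\lambda_I>0$, no maximizer of $\mathcal S$ satisfies the conclusion of the Claim.*

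*(b) In Example A, for all small weights, $(H,I^H)$ is a maximizer and $H$ is not $I^*$-Markov equivalent to $G^*$.*

*(c) In Example B, the pair $(H,I^H)$ also satisfies (A1)–(A5) as a ground truth. Hence the data do not determine the targets.*

*Proof.* Only (A3) needs checking. Dependence of two variables implies dependence of any sets containing them, so it suffices to examine pairs. There are three cases.

*Two system variables, conditioning on $C$.* The correlations are $\frac23$ and the partial correlations are $\frac25$, so the variables are dependent.

*Two system variables, not conditioning on $C$.* Let $U$ consist of $i$, $j$ and the conditioning set, and put $w=\Sigma_{UU}^{-1}m_U\neq0$. The log density of $X_U$ has the form

$$-\tfrac12x^\top\Sigma_{UU}^{-1}x+\log(1+e^{w^\top x+b})+\text{const}.$$

Its mixed derivative in $x_i,x_j$ tends to $-(\Sigma_{UU}^{-1})_{ij}\ne0$ as $w^\top x\to\infty$. Conditional independence would make this derivative vanish everywhere.

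*The pair $C,X_i$.* Independence holds exactly when the conditional mean of $X_i$ is the same in both experiments. Given zero, one or two other variables, the change in that mean is

$$m_i,\qquad m_i-\tfrac23m_j,\qquad\text{or}\qquad m_i-\tfrac25(m_j+m_l).$$

The first two never vanish. For $i=1,2,3$, the third takes the values $(\frac{14}5,-\frac75,0)$ in A and $(\frac{14}5,\frac75,-\frac75)$ in B.

Thus the only independence in A is $C\perp X_3\mid X_1,X_2$, which is a separation of the true augmented graph. Example B has no independences and is faithful to every graph. This proves (A3) and (c).

A graph on three nodes with at most two edges is either acyclic or a two-cycle with an isolated node. In both cases its acyclification has two nonadjacent system nodes. These can be σ-separated, and Lemma B.1 makes them conditionally independent in every model on that graph. No two system nodes are separable in $(G^*)^{I^*}$ or conditionally independent under $P$. So, under either definition, a graph $G$ that is $I^*$-Markov equivalent to $G^*$ has at least three edges. Therefore

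$$\mathcal S(G,I^*)\le c-3\lambda_G-\lambda_I|I^*|=\mathcal S(H,I^H)-\lambda_I,$$

which proves (a).

For (b), suppose $3\lambda_G+2\lambda_I<\gamma$. A maximizer then has $\Delta<\gamma$. By Lemma B.3, its acyclification contains all true adjacencies, so it has at least three edges and one target. Hence $(H,\{1\})$ is optimal.

With targets $\{1,2\}$, the nodes $C$ and $3$ are separable for $G^*$ but not for $H$. Moreover, $(H,\{1,2\})$ generates the data of Example B, whereas every model on $(G^*,\{1,2\})$ satisfies $C\perp X_3\mid X_1,X_2$. Equivalence thus fails under both definitions. ∎

## 5. Discussion and Conclusion

Two steps of the original proof fail. First, it infers from $\mathcal I\ne\mathcal I^*$ that the augmented graphs have different σ-separations, although separations depend on $I_k$ only through $\mathrm{sc}_G(I_k)$. Second, it applies faithfulness to the candidate graph. Corollary 3.2(b) shows what this stronger hypothesis gives, and Example B shows that it does not rescue the Claim.

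Theorem 3.1 keeps the original assumptions and makes two changes, both of which disappear on DAGs. The penalty changes because of Example A, and the conclusion about targets changes because of Example B.

The examples concern the general theorem. They do not bear on the empirical results for SCOUT, or on a fixed architecture that excludes linear Gaussian models. We leave open whether Theorem 3.3 survives when candidate interventions may also change mechanisms.

## Appendix A. Solvability of Cyclic Systems

We need to solve the equations one component at a time. For contractive $f^{(k)}$ this follows from Banach's fixed-point theorem. Under (A1) alone it follows from Brouwer's invariance of domain: a continuous injection $\mathbb R^n\to\mathbb R^n$ is an open map.

**Lemma A.1.** *Let $T$ be a forward map, and let $A\subseteq V$ contain the parents of all its nodes. Then the $A$-coordinates of $T$ define a homeomorphism $T_A$ of $\mathbb R^A$.*

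*Proof.* Write $T(x,y)=(T_A(x),T'(x,y))$ and fix $b\in\mathbb R^A$. For $x\in T_A^{-1}(b)$, the map $T'(x,\cdot)$ is a continuous injection, so its image is open. Since $T$ is bijective, these images partition the connected space $\mathbb R^{V\setminus A}$. There is therefore exactly one such $x$. So $T_A$ is a continuous bijection, and it is open. ∎

## Appendix B. Theory

### B.1 Preliminaries

A path with endpoints outside $W$ is *σ-blocked* by $W$ if it contains either

- a collider with no descendant in $W$, where a node counts as its own descendant, or
- a non-collider in $W$ that points along the path to a node in another component.

Two sets are *σ-separated* by $W$ if every path between them is blocked. On a DAG this is d-separation. We use two standard facts, both purely graphical.

**Fact 1** (Mooij and Claassen, 2020, Proposition 2). The σ-separations of $G^{\mathcal I}$ are exactly the d-separations of its acyclification $D(G,\mathcal I)$.

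**Fact 2** (Verma and Pearl, 1990). Two DAGs on the same nodes have the same d-separations if and only if they have the same skeleton and the same unshielded colliders. An unshielded collider is a triple $u\to w\leftarrow v$ with $u,v$ nonadjacent.

### B.2 Markov Properties of the Joint Model

Fix $(G,\mathcal I)$ and the order defining $D=D(G,\mathcal I)$. If $u$ precedes $v$, let $W_{uv}$ be the set of predecessors of $v$ other than $u$.

**Lemma B.1.** *Suppose $u$ precedes a system node $v$ and is not adjacent to it in $D$. Then $Z_u\perp Z_v\mid Z_{W_{uv}}$ in every model on $(G,\mathcal I)$.*

*Proof.* Let $R=\mathrm{sc}_G(v)$. Let $A$ be the set of system nodes before $R$, and let $\Pi$ be the set of parents of $R$ in $G^{\mathcal I}$ that lie outside $R$. Draw $C$ and the noise variables for all experiments independently.

By Lemma A.1, $(C,X_A)$ is a function of $C$ and the noise variables of $A$. It is thus independent of the noise variables of $R$. The same lemma, applied to $A\cup R$, shows that the equations of $R$ determine $X_R$ uniquely and measurably. These equations involve $(C,X_A)$ only through $Z_\Pi$, because an experiment with no target in $R$ leaves them unchanged. Hence

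$$X_R\perp(C,X_A)\mid Z_\Pi.$$

Nonadjacency means $u\notin R\cup\Pi$. Moving the remaining predecessors of $v$ into the conditioning set (weak union) gives the result. ∎

**Lemma B.2.** *If $Z_u\perp Z_v\mid Z_W$ under $Q_\theta$, then $\mathrm{KL}(P\|Q_\theta)\ge\mathrm{MI}(u;v\mid W)$.*

*Proof.* Marginalizing does not increase divergence. Let $p,q$ be the densities of $(Z_u,Z_v,Z_W)$ under $P,Q_\theta$. Since $q(s,t,w)=q(s,w)\,q(t\mid w)$,

$$\log\frac{p(s,t,w)}{q(s,t,w)}=\log\frac{p(s,t\mid w)}{p(s\mid w)\,p(t\mid w)}+\log\frac{p(s,w)}{q(s,w)}+\log\frac{p(t\mid w)}{q(t\mid w)}.$$

The $P$-expectation of each term is a divergence or an average of divergences, so it lies in $[0,\infty]$. The first is $\mathrm{MI}(u;v\mid W)$. ∎

### B.3 Proof of Theorem 3.1

Write $D^*=D(G^*,\mathcal I^*)$.

**Lemma B.3.** *If $\Delta(G,\mathcal I)<\gamma$, then the skeleton of $D$ contains that of $D^*$. If in addition the skeletons are equal, then $D$ and $D^*$ are Markov equivalent.*

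*Proof.* Two context nodes are nonadjacent in both DAGs, and any common neighbor of theirs is a collider. Consider any other pair $u,v$ that is nonadjacent in $D$, with $u$ preceding $v$. Lemmas B.1 and B.2 give

$$(K+1)\,\mathrm{MI}(u;v\mid W_{uv})\le\Delta(G,\mathcal I)<\gamma.$$

By the definition of $\gamma$, the left side is zero. By (A3) and Fact 1,

$$W_{uv}\text{ d-separates }u\text{ and }v\text{ in }D^*.\tag{2}$$

In particular, $u$ and $v$ are nonadjacent in $D^*$.

Now suppose the skeletons agree, and let $w$ be a common neighbor of $u$ and $v$. By (2), the path $u-w-v$ is blocked in $D^*$. Therefore

$$w\text{ is a collider in }D^*\iff w\notin W_{uv}\iff w\text{ follows }v\iff w\text{ is a collider in }D.$$

Fact 2 completes the proof. ∎

*Proof of Theorem 3.1.* Comparing a maximizer with the true pair gives

$$\Delta(\hat G,\hat{\mathcal I})+\mathrm{pen}(\hat G,\hat{\mathcal I})\le\mathrm{pen}(G^*,\mathcal I^*)<\gamma.\tag{3}$$

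By Lemma B.3, $\hat D=D(\hat G,\hat{\mathcal I})$ has every adjacency of $D^*$. The penalty charges a positive weight for each adjacency, so (3) allows no others. The skeletons are thus equal, and Lemma B.3 and Fact 1 give Markov equivalence.

Comparing the neighbors of $C_k$ gives $\mathrm{sc}_{\hat G}(\hat I_k)=\mathrm{sc}_{G^*}(I_k^*)$. Replacing both target families by $\mathcal J$ changes neither acyclification, which proves the last assertion. ∎

*Proof of Corollary 3.2.* In case (a), the two scores agree on both pairs, so (3) holds and the preceding proof applies. All components are singletons, so $\hat{\mathcal I}=\mathcal J=\mathcal I^*$.

In case (b), comparison with the true pair still gives $\Delta(\hat G,\hat{\mathcal I})<\gamma$. Hence $\hat D$ has every adjacency of $D^*$. Conversely, take a pair that is nonadjacent in $D^*$ and includes a system node. Lemma B.1, applied to the true model, makes it conditionally independent under $P$. By the additional faithfulness hypothesis, it is nonadjacent in $\hat D$. The skeletons agree, and we conclude as before. ∎

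### B.4 Proof of Theorem 3.3

There are finitely many pairs $(G,\mathcal I)$, so we may take $(K+1)\lambda_I$ below every positive value of $\Delta$. A maximizer satisfies

$$\Delta(\hat G,\hat{\mathcal I})+\lambda_G|\hat G|+\lambda_I|\hat{\mathcal I}|\le\lambda_G|G^*|+\lambda_IK<(K+1)\lambda_I.\tag{4}$$

Thus $\Delta(\hat G,\hat{\mathcal I})=0$ and $|\hat{\mathcal I}|\le K$. By Pinsker's inequality and passage to a subsequence, there are models on this pair with $q_n^{(k)}\to p^{(k)}$ almost everywhere for all $k$. For $k\ge1$ we have $p^{(k)}\ne p^{(0)}$, so $\hat I_k$ is nonempty. Each such $\hat I_k$ is therefore a singleton.

Fix $k\ge1$, with $I_k^*=\{i\}$ and $\hat I_k=\{j\}$. The Jacobians and the untargeted factors in (1) cancel in the ratios

$$r=\frac{p^{(k)}}{p^{(0)}}=h\big(x_i-f_i^*(x)\big),\qquad r_n=\frac{q_n^{(k)}}{q_n^{(0)}}=h_n\big(x_j-g_n(x)\big).$$

Here $h,h_n$ are ratios of noise densities, and $g_n$ is the mechanism of node $j$ in the $n$th model. We have $r_n\to r$ almost everywhere. Also, $h$ is not almost everywhere constant, since $p^{(k)}\neq p^{(0)}$.

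**Targets.** Suppose $j\ne i$. By Fubini's theorem, we can fix the other coordinates so that $r_n\to r$ almost everywhere in the $(x_i,x_j)$-plane. Absorbing constants into the arguments of $h$ and $h_n$, assume that $f_i^*$ and $g_n$ vanish at the origin of this plane. The map

$$(x_i,x_j)\mapsto(s,t)=\big(x_i-f_i^*(x_j),\;x_j-g_n(x_i)\big)$$

is the identity minus an $L$-contraction. It is therefore a 2-Lipschitz bijection fixing the origin, and its inverse is $(1-L)^{-1}$-Lipschitz. For the centered disc $B_M$ of any radius $M$, change of variables and dominated convergence give

$$\int_{B_M}\min\{1,|h(s)-h_n(t)|\}\,ds\,dt\le4\int_{B_{M/(1-L)}}\min\{1,|r-r_n|\}\longrightarrow0.$$

Now integrate

$$\min\{1,|h(s)-h(s')|\}\le\min\{1,|h(s)-h_n(t)|\}+\min\{1,|h(s')-h_n(t)|\}$$

over any bounded cube in $(s,s',t)$, and let $n\to\infty$. This shows that $h$ is almost everywhere constant, a contradiction. Hence $j=i$, and $\hat{\mathcal I}=\mathcal I^*$.

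**Parents.** Let $l\ne i$ be a node that is not a parent of $i$ in $\hat G$. No $r_n$ depends on $x_l$, so $r(x+\tau e_l)=r(x)$ for almost every $(x,\tau)$. Consequently, for almost every $(x_{-i},\tau)$, the number

$$\delta(x_{-i},\tau)=f_i^*(x+\tau e_l)-f_i^*(x)$$

belongs to the group $\Gamma=\{t:h(\cdot+t)=h\text{ almost everywhere}\}$.

Translation acts continuously on $\arctan h$ in $L^1_{\mathrm{loc}}$, so $\Gamma$ is closed. It is a proper subgroup of $\mathbb R$ because $h$ is not constant, so it is discrete. The continuous function $\delta$ thus takes all its values in $\Gamma$ and is constant. It vanishes at $\tau=0$, so $f_i^*$ does not depend on $x_l$.

By hypothesis 3, $\mathrm{pa}_{G^*}(i)\subseteq\mathrm{pa}_{\hat G}(i)$ for every target $i$. If every node is a target, then $\hat G$ contains $G^*$. Since $|\hat{\mathcal I}|=K$, inequality (4) gives $|\hat G|\le|G^*|$, and so $\hat G=G^*$. ∎
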